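\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Irel}{I_{\rm rel}}
\newcommand{\Imem}{I_{\rm mem}}
\newcommand{\cN}{{\cal N}}

\begin{document}
\title{Thermodynamic cost of learning from data seen once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An agent that can inspect all of its data together may learn a rule with negligible dissipation. This letter determines, to leading order, the heat that is unavoidable when examples arrive one at a time, can be read but not altered, and do not return. The agent works in a cycle, has no limit on memory size or computation, and must identify the rule with vanishing error from subexponentially many examples. For almost every table of binary rules, at fixed label noise, no classical agent does better than to record just enough raw examples and then erase them. For noiseless parities of $d$ bits, the minimum is $(1+o(1))\frac12 d^2kT\ln2$, for classical and quantum memories alike. An engine that learns such a parity needs a temperature ratio of about $d/2$ to break even, although the Information Bottleneck bound permits Carnot efficiency.
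\end{abstract}
\maketitle

Landauer traced the heat of computation to the loss of information \cite{landauer}, and Bennett showed how to avoid the loss: copy the answer, then undo the computation in the presence of its input \cite{bennett}. The same idea makes learning reversible if the training data remain at hand \cite{zhao}. Still derived the corresponding limit for partially observable information engines \cite{still}. An agent that forms a memory $M$ from data $X$, and acts on a relevant variable $Y$, dissipates at least $kT(I[M,X]-I[M,Y])$. Optimizing the two-temperature version of this bound gives the Information Bottleneck \cite{IB}. If the data determine $Y$, the agent can store $Y$ alone, and the bound vanishes.

An organism or a sensor, however, meets its data piece by piece. It must decide what to keep before it knows what will matter, and it cannot undo a measurement on an example that is gone. Dissipation under sequential driving has been tied to nonpredictive information \cite{prediction} and to modularity \cite{boyd}, and entropy production has been shown to bound what a neural network learns \cite{goldt}. These relations assess a given device. How much must the \emph{best} device dissipate on a given task? Can a large memory, more examples, or quantum coherence restore reversibility?

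This paper answers these questions for almost all tables of binary rules, and for parities, the standard explicit hard case. The unavoidable heat exceeds $kT$ times the learned information by a factor proportional to the length of an example.

The closest earlier results concern memory \emph{size}. Raz proved that learning parities takes of order $d^2$ bits or exponentially many examples \cite{raz}. This was extended to all tables with an extractor property \cite{GRT}, and recently to quantum memory \cite{vidick}. Related information bounds are known for streaming learners \cite{BBS}, and sample bounds for learners whose state is differentially private \cite{CU}. A bound on size does not itself bound heat, because registers can be filled and emptied reversibly. We borrow from \cite{raz,GRT} the observation that a long list of candidate rules can predict only few labels, but we must allow memories of any size.

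\paragraph{Learning engines.}
We use the engine of \cite{still}, with its measurement replaced by $n$ strokes. Information is in nats, $\langle\cdot\rangle$ is an average, $[\cdot]_+$ is the positive part, and heat flowing into the engine is positive.

\paragraph{\bf 1. Task:}
The agent knows a table of $N=2^d$ rules $f_y:\{0,1\}^L\to\{\pm1\}$. The relevant variable $Y$ is uniform on the rules. Given $Y$, the examples $X_t=(A_t,B_t)$ are independent. The input $A_t$ is uniform, and the label $B_t$ is $f_Y(A_t)$, flipped with probability $q<1/2$. With $\kappa=1-2q$ and $p_0$ uniform on examples $x=(a,b)$,
\begin{equation}
p(x|y)=\ell_y(x)p_0(x),\qquad \ell_y(x)=1+\kappa bf_y(a).
\end{equation}
The capacity of a label is $c=\ln2+q\ln q+(1-q)\ln(1-q)$. \emph{Parities} are the table with $L=d$ and $f_y(a)=(-1)^{a\cdot y}$.

\paragraph{\bf 2. Memory:}
The memory comprises everything that the agent carries between strokes. It is a classical or quantum system of arbitrary finite size. Its initial state $M_0$ may be mixed, and is independent of $Y$ and the examples. Quantum entropies are von Neumann entropies.

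\paragraph{\bf 3. Observation:}
In stroke $t$, the example $X_t=x$ is held fixed and selects a protocol that acts on the memory and a heat bath at temperature $T$. The result is an arbitrary stochastic map or quantum channel $\Lambda_{t,x}$, taking $M_{t-1}$ to $M_t$. The example is not available afterwards.

\paragraph{\bf 4. Cycle:}
After stroke $n$, the relevant information $\Irel=I[M_n,Y]$ is used to extract work at temperature $T'$, which absorbs heat $Q_E\le kT'\Irel$ \cite{still}. The memory is then restored to its initial state at temperature $T$. The agent has \emph{error} at most $\epsilon$ if some measurement of $M_n$ returns $Y$ with probability at least $1-\epsilon$.

\paragraph{Thermodynamic cost of a stream.}
Landauer's bound \cite{RW}, applied for each value of $X_t$, shows that stroke $t$ releases at least $kT(H[M_{t-1}|X_t]-H[M_t|X_t])$. Restoring the memory releases at least $kT(H[M_n]-H[M_0])$. Call the total $kT\Imem$. The heat dissipated per cycle then obeys $-Q\ge k(T\Imem-T'\Irel)$. For $T'=T$ this reads $-Q\ge kT\Sigma$, where $\Sigma=\Imem-\Irel$ is
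\begin{align}
\Sigma={}&\sum_{t=1}^n\big(H[M_{t-1}|X_t]-H[M_t|X_t]\big)\notag\\
&+H[M_n|Y]-H[M_0]. \label{sigma}
\end{align}
Classical quasi-static protocols approach these bounds \cite{parrondo}, so $kT\Sigma$ is the least dissipation of a given classical strategy. For $n=1$, $\Sigma$ is the irrelevant information of \cite{still}.

Given $Y$, the old memory is independent of the new example. Hence
\begin{align*}
H[M_{t-1}|X_t]&=H[M_{t-1}|Y]+I[M_{t-1},Y|X_t],\\
H[M_t|X_t]&=H[M_t|Y]-I[M_t,X_t|Y]+I[M_t,Y|X_t].
\end{align*}
Data processing gives $I[M_t,Y|X_t]\le I[M_{t-1},Y|X_t]$, and summing over strokes leaves
\begin{equation}
\Sigma\ge\sum_{t=1}^n I[M_t,X_t|Y]. \label{irrel}
\end{equation}

\paragraph{Limits on dissipation.}
We can now state the results. The rest of the paper proves them.

\smallskip\noindent\textbf{Theorem 1 (almost all tasks).}
\emph{For all but a fraction $e^{-dL}$ of the rule tables, every classical agent, with any $n$ and $q$, satisfies}
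\begin{equation}
\Sigma\ge\frac1c\Big[\Irel-\ln(8n^3L)-5\Big]_+\Big[\ln\frac{2^L}{16n^3d}\Big]_+ . \label{thm1}
\end{equation}
\emph{Let $d,L\to\infty$ with $q$ fixed, $n\ge2d/c$, and $\ln(nL)=o(\min(d,L))$. For all but a vanishing fraction of tables, the least dissipation of classical agents with vanishing error is}
\begin{equation}
\Sigma=(1+o(1))\,\frac{d\ln2}{c}\,L\ln2 . \label{generic}
\end{equation}

This is the number of examples needed to identify the rule, times the entropy of one input.

For quantum agents we use products of rules, $f_S=\prod_{y\in S}f_y$. Call a table \emph{$j$-uncorrelated}, for an integer $j\ge1$, if the matrix $\langle f_S(A)f_{S'}(A)\rangle$, indexed by sets of at most $j$ rules, has norm at most 2. Parities are $1$-uncorrelated: they are orthonormal, and the only coincidence is $f_\emptyset=f_{\{0\}}$.

\smallskip\noindent\textbf{Theorem 2 (quantum memory).}
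\emph{For a $j$-uncorrelated table, every classical or quantum agent with error at most $\epsilon\le1/216$ satisfies}
\begin{equation}
\Sigma\ge\frac{(1-3\epsilon^{1/3})\,j}{2\ln(1+\kappa)}\Big[\ln\frac{N}{jn^5}-10\Big]_+^2 . \label{thm2}
\end{equation}

\smallskip\noindent\textbf{Theorem 3 (number of examples).}
\emph{For noiseless parities and $n\le2^d$, every classical agent satisfies}
\begin{equation}
\Sigma\ge\frac{(d-\log_2n)^2}{2d}\,\Irel-d-8. \label{thm3}
\end{equation}
\emph{For $16d\le n\le2^d$, there is a classical agent with error at most $1/d$ and}
\begin{equation}
\Sigma\le\tfrac12(d-\log_2n)^2\ln2+O(d\ln d). \label{upper}
\end{equation}

Together, Eqs.~(\ref{thm2}) and (\ref{upper}) fix the least dissipation for noiseless parities when $n\ge16d$, $\ln n=o(d)$, and the error vanishes. For classical and quantum agents alike, it is
\begin{equation}
\Sigma=(1+o(1))\,\tfrac12d^2\ln2 . \label{parity}
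\end{equation}

\paragraph{Counting memorized examples.}
Let $\omega_t$ be the joint state of $(Y,X_t,M_t)$. Let $\omega_t'$ be the same state with $X_t$ replaced by a fresh example of the same rule. Then $I[M_t,X_t|Y]$ is the relative entropy ${\cal D}[\omega_t\|\omega_t']$. Frenkel's formula \cite{frenkel}, in the form given in \cite{HT}, states that
\[
{\cal D}[\omega\|\omega']=\int_0^\infty\!\big(\tr[\omega-e^u\omega']_++e^{-u}\tr[\omega'-e^u\omega]_+\big)du .
\]
Dropping the second term and using Eq.~(\ref{irrel}), we get
\begin{equation}
\Sigma\ge\int_0^\infty\!\cN(u)\,du,\quad \cN(u)\equiv\sum_t\tr[\omega_t-e^u\omega_t']_+ . \label{area}
\end{equation}
One may think of $\cN(u)$ as the number of examples that leave more than $u$ irrelevant nats in memory.

We bound $\cN(u)$ with \emph{marks}: projectors $P_t$ that recognize the example just seen, but rarely accept a fresh one. If $\tr P_t\omega_t'\le e^{-u}/n$ for all $t$, then
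\begin{equation}
\cN(u)\ge\nu-1,\qquad \nu\equiv\sum_t\tr P_t\omega_t . \label{marks}
\end{equation}
It remains to find marks that every successful agent must trigger often.

\paragraph{Lower bound for classical memories.}
A \emph{list of size $K$} is a set of weights $0\le w_y\le1$ with $\sum_yw_y\le K$. Its vote on an input is $V_a=\sum_yw_yf_y(a)$, and it marks $a$ if $|V_a|>K/n$. Let $\beta(K)$ be the largest fraction of inputs that such a list can mark.

Suppose that $\beta(K_0)\le1/n$ for a positive integer $K_0$, that $nK_0\le K\le N$, and that $\beta(K)\le e^{-u}/n$. We claim that
\begin{equation}
c\,\cN(u)\ge\theta\Irel-5,\qquad\theta\equiv\frac{\ln(N/K)}{\ln N}. \label{classical}
\end{equation}

Let $\Psi_t$ be the maximum of $\langle\ln w_Y(M_t)\rangle$ over all assignments of a list of size $K$ to each memory state. Concavity of the logarithm gives $\Psi_0=-\theta\ln N$. The weights $p(y|m)^\theta$ sum to at most $N^{1-\theta}=K$, so $\Psi_n\ge-\theta H[Y|M_n]$. Thus $\Psi_n-\Psi_0\ge\theta\Irel$.

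Take optimal lists $w$ at time $t$, and let $P_t\in\{0,1\}$ indicate that $w(M_t)$ marks $A_t$. A fresh input is independent of $M_t$, so it is marked with probability at most $\beta(K)$, as Eq.~(\ref{marks}) requires. We now build lists for time $t-1$. Conditioning on $M_{t-1}=m$ and $Y=y$, define
\begin{align*}
h&=\langle P_t\rangle_{m,y},\qquad \Delta=\langle P_t\ln\ell_y(X_t)\rangle_{m,y},\\
\ln w_y'(m)&=\langle\ln w_y(M_t)\rangle_{m,y}-\Delta .
\end{align*}
By Jensen's inequality, $w_y'\le\langle w_y\ell_y^{-P_t}\rangle_{m,y}$. Write $p(x|y)=\ell_yp_0$ and sum over $y$. A marked example contributes at most $\sum_yw_y$, and an unmarked one contributes $\sum_yw_y+\kappa bV_a$. Therefore $\sum_yw_y'\le K(1+1/n)$.

Next we show that $\Delta$ is close to $ch$. The quantity $\ell_y(\ln\ell_y-c)$ depends only on the sign $bf_y(a)$, and averages to zero over that sign. It equals $\zeta bf_y(a)$, where $\zeta=(1-\kappa^2)\operatorname{artanh}\kappa\in[0,1]$, with $\zeta=0$ at $\kappa=1$. Hence
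\[
\Delta-ch=\zeta\langle g(A)f_y(A)\rangle,
\]
where $g(a)=\frac12\sum_bb\,p(P_t=1|m,a,b)$ does not depend on $y$, and $|g|\le\frac12$. If $K_0$ rules had $\langle gf_y\rangle>1/n$, the list made of them would give
\[
\frac{K_0}{n}<\langle gV\rangle\le\frac{K_0}{2}\Big(\frac1n+\beta(K_0)\Big)\le\frac{K_0}{n},
\]
which is impossible. The same holds for $-g$. So for each $m$ we have $|\Delta-ch|\le1/n$, except for at most $2K_0\le2K/n$ rules.

Give each exceptional rule the weight $w_y''=e^{-3/n}$, and every other rule $w_y''=e^{-3/n}w_y'$. For the latter, $w_y'\le e^{-\Delta}\le e^{1/n}$. The new weights are thus at most 1, and their sum is at most $e^{-3/n}K(1+3/n)\le K$. Since $\ln w_y\le0$, both kinds of rule satisfy
\[
\ln w_y''(m)\ge\langle\ln w_y(M_t)\rangle_{m,y}-ch-4/n .
\]
Averaging gives $\Psi_t-\Psi_{t-1}\le c\langle P_t\rangle+4/n$, so $c\nu\ge\theta\Irel-4$. With Eq.~(\ref{marks}) and $c<1$, this proves Eq.~(\ref{classical}).

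\paragraph{Almost all tables.}
Draw the entries $f_y(a)$ as independent fair signs. Put $J=8n^2d$, and let $K\ge8n^2L$ be an integer. If a list of size $K$ marks $2J$ inputs, then $J$ of the marked votes share a sign, and their sum exceeds $JK/n$ in modulus. This sum is linear in the weights, so it is also that large for the indicator of some set of at most $K$ rules. By Hoeffding's inequality and a union bound, the probability of this event is at most
\[
2(N+1)^K2^{LJ}e^{-JK/2n^2}\le2e^{-LJ},
\]
because $JK/2n^2\ge2dK+2LJ$.

Apply this to the sizes $K_0=8n^2L$ and $K=nK_0$, for every $n$. The total failure probability is below $e^{-dL}$. Otherwise $\beta\le16n^2d\,2^{-L}$ at both sizes. If both brackets in Eq.~(\ref{thm1}) are positive, then Eq.~(\ref{classical}) applies for $0\le u\le\ln(2^L/16n^3d)$, and $\theta\Irel\ge\Irel-\ln K$. Integration in Eq.~(\ref{area}) gives Eq.~(\ref{thm1}). Vanishing error implies $\Irel=(1-o(1))d\ln2$ by Fano's inequality, which yields the lower bound in Eq.~(\ref{generic}).

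\paragraph{Access to quantum memory.}
A quantum agent cannot be followed along trajectories, and measuring the marks would disturb it. We will instead attenuate the marked component by a complex factor $z$, and study the outcome as an analytic function of $z$.

Lists now consist of operators $0\le W_y\le1$ with $\sum_yW_y\le K$. For a $j$-uncorrelated table, their votes obey the operator inequality
\begin{equation}
\langle V_A^{2j}\rangle\le2(4jK)^j. \label{moment}
\end{equation}
To prove it, fix a vector $v$ and expand $V_a^jv=\sum_{|S|\le j}f_S(a)v_S$, using $f_y^2=1$. By assumption, $\langle\|V_A^jv\|^2\rangle\le2\sum_S\|v_S\|^2$. Each multiplication by $V_a$ maps a family of coefficients $(\phi_S)$ to
\[
\phi'_S=\sum_{y\in S}W_y\phi_{S\setminus\{y\}}+\sum_{y\notin S}W_y\phi_{S\cup\{y\}}.
\]
On families with $|S|\le j$, the first sum is a map of norm at most $\sqrt{jK}$, by the Cauchy--Schwarz inequality and $\sum_yW_y^2\le K$. The second sum is its adjoint. Applying this $j$ times proves Eq.~(\ref{moment}).

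\paragraph{Construction of quantum marks.}
Fix $u\ge0$, and set
\[
K=16jn^4e^{u/j},\qquad K_t=K(1+2/n)^{n-t}.
\]
Let $\bar c=\ln(1+\kappa)$, and let $Z$ consist of $n+1$ equally spaced points on the circle $|z|=e^{-\bar c/2}$. Going backwards in time, we construct a list $W^z_{y,t}$ of size $K_t$ for each $z\in Z$. We start from the agent's final measurement, $W^z_{y,n}=\Pi_y$.

Given the lists at time $t$, with votes $V_a^z$, let $P_{t,a}$ project onto the eigenvalues of $\sum_{z\in Z}(V_a^z)^{2j}$ that exceed $(K_t/n)^{2j}$. The mark $P_t$ applies $P_{t,a}$ to the memory when the input is $a$. By Eq.~(\ref{moment}),
\[
\langle P_{t,A}\rangle\le2(n+1)(4jn^2/K)^j\le e^{-u}/n ,
\]
so Eq.~(\ref{marks}) applies.

For a unit vector $v$ in the kernel of $P_{t,a}$, Jensen's inequality gives $\|V_a^zv\|^{2j}\le\langle v|(V_a^z)^{2j}|v\rangle\le(K_t/n)^{2j}$. Thus $V_a^z$ differs from $P_{t,a}V_a^zP_{t,a}$ by at most $2K_t/n$ in norm. Since $\pm V_a^z\le K_t$,
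\begin{equation}
\sum_y\ell_y(x)W^z_{y,t}\le K_t\,(1+\kappa P_{t,a}+2/n). \label{budget}
\end{equation}
Define the filter $G_{t,a}(z)=1-P_{t,a}+zP_{t,a}$, and put
\[
W^z_{y,t-1}=\sum_xp(x|y)\,\Lambda_{t,x}^\dagger\big(G_{t,a}^\dagger W^z_{y,t}G_{t,a}\big).
\]
The adjoint channel is positive and unital, so $0\le W^z_{y,t-1}\le1$. For $z\in Z$ we have $G_{t,a}^\dagger(1+\kappa P_{t,a})G_{t,a}=1$. Equation~(\ref{budget}) then gives $\sum_yW^z_{y,t-1}\le K_{t-1}$, completing the construction.

\paragraph{Lower bound for quantum memories.}
Purify the entire experiment. Give $y,x_1,\dots,x_n$ registers with amplitudes $\sqrt{p(y,x_1,\dots,x_n)}$, purify $M_0$, and replace each channel by an isometry. Insert $G_{t,a_t}(z)$ after stroke $t$, and call the final vector $\psi(z)$. It is a polynomial of degree at most $n$, with norm at most 1 on the unit disk. The actual agent is described by $\psi(1)$. The overlap $F(z)=\langle\psi(1)|\psi(z)\rangle$ therefore satisfies
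\[
|F(z)|\le1\ \ (|z|\le1),\qquad F(1)=1,\qquad F'(1)=\nu .
\]

Let $\Pi=\sum_y|y\rangle\langle y|\otimes\Pi_y$ be the test for success, and $F_1(z)=\langle\psi(1)|\Pi|\psi(z)\rangle$. On the disk, $|F_1|\le1$ and $|F-F_1|\le\sqrt\epsilon$. With $\rho_0$ the initial state of the memory, each $z\in Z$ satisfies
\[
|F_1(z)|^2\le\langle\psi(z)|\Pi|\psi(z)\rangle=\frac1N\sum_y\tr\rho_0W^z_{y,0}\le\frac{e^2K}{N}.
\]
The mean of $|F_1|^2$ over $Z$ is the sum of the squared moduli of its $n+1$ monomials. By Cauchy--Schwarz, $|F_1|^2\le(n+1)e^2K/N\le e^{-D}$ on the whole circle through $Z$, where $D=\ln(N/15nK)$. Hadamard's three-circle theorem, applied to $F_1$, now yields
\begin{equation}
|F(e^{-\gamma})|\le e^{-\gamma D/\bar c}+\sqrt\epsilon,\qquad0\le\gamma\le\bar c/2 . \label{decay}
\end{equation}

Such rapid decay requires a large derivative at $z=1$. Julia's lemma \cite{julia} states that a nonconstant polynomial mapping the unit disk into itself, with $F(1)=1$, obeys
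\[
\frac{|1-F(z)|^2}{1-|F(z)|^2}\le F'(1)\,\frac{|1-z|^2}{1-|z|^2},\qquad|z|<1.
\]
At $z=e^{-\gamma}$ this implies $(1-|F|)/(1+|F|)\le\nu\gamma/2$, which also holds for constant $F$. The left side decreases in $|F|$, with slope at most 2 in modulus. With $s=\gamma D/\bar c$ and $D>0$, Eq.~(\ref{decay}) gives
\[
\nu\ge\frac2\gamma\Big(\tanh\frac s2-2\sqrt\epsilon\Big)\ge\frac D{\bar c}\Big(1-\frac{s^2}{12}-\frac{4\sqrt\epsilon}{s}\Big).
\]
We may assume $\epsilon>0$, by taking a limit otherwise. Choose $s=3\epsilon^{1/6}<3/2$, which is allowed when $D\ge3$. The last bracket is then at least $\chi\equiv1-3\epsilon^{1/3}\ge1/2$. Hence $\nu\ge\chi(D-3)/\bar c$ for every value of $D$. Insert $K$, and use $1\le2\chi\ln2/\bar c$ and $\ln240+3+2\ln2<10$. Equation~(\ref{marks}) becomes
\[
\cN(u)\ge\frac{\chi}{\bar c}\Big(\ln\frac{N}{jn^5}-10-\frac uj\Big).
\]
Integrating the positive part proves Theorem 2.

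\paragraph{Example.}
Theorem 2 also applies to random tables. The vectors $(f_S(a))_{|S|\le j}$ are independent for different $a$, have identity second moment, and have squared length equal to their dimension, $R\le2N^j$. By the matrix Chernoff bound \cite{tropp}, the average of their $2^L$ outer products has norm above 2 with probability at most $R(e/4)^{2^L/R}$. For $j=\lfloor L/d\rfloor-1\ge1$, this is at most $2^L(e/4)^{N/2}$.

Consider the limit of Theorem 1, with $q=0$ and $L/d\to\infty$. Almost every table then forces $\Sigma\ge(\frac12-o(1))\,dL\ln2$ on quantum agents with vanishing error. In this regime, coherence can save at most half of the cost in Eq.~(\ref{generic}).

\paragraph{Access to many examples.}
To obtain the sharp dependence on $n$ in Eq.~(\ref{thm3}), consider noiseless parities and a classical memory. Order the rules by decreasing probability given $M_t$, and let $r_t$ be the rank of $Y$. Let $r_t'$ be twice its rank among those rules that agree with $X_t$.

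For each example and memory state, at most $K/2$ agreeing rules have $r_t'\le K$. There are two labels, so for each $m$ the weights $p(r_t'\le K|M_{t-1}=m,Y=y)$ form a list of size $K$. For integer $K$, no such list captures more probability than the $K$ likeliest rules. Hence $p(r_t'\le K)\le p(r_{t-1}\le K)$. The nondecreasing function
\[
\varphi(r)=\frac{[\ln(r/n)]_+^2}{2\ln2}
\]
therefore satisfies $\langle\varphi(r_{t-1})\rangle\le\langle\varphi(r_t')\rangle$.

Now fix $M_t$ and $Y$, with rank $r$, and compute $r'$ from a \emph{fresh} example. Then $r'=r(1+\xi)$, where $\xi\in(-1,1]$ is the mean of $f_Y(A)f_y(A)$ over the first $r$ rules. Orthonormality gives $\langle\xi\rangle=\langle\xi^2\rangle=1/r$. With $\lambda=[\log_2(r/n)]_+$, we have
\begin{equation}
e^{\varphi(r')-\varphi(r)}\le1+\lambda\xi+3\cdot2^\lambda\xi^2 . \label{elementary}
\end{equation}
For $\xi<-1/2$, the left side is at most 1 and the right side at least 1. For $\xi\ge-1/2$, the left side is at most
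\[
(1+\xi)^\lambda e^{\ln^2(1+\xi)/(2\ln2)}\le(1+\xi)^\lambda(1+2\xi^2),
\]
since $|\ln(1+\xi)|\le\min(1,2|\xi|)\ln2$. It then suffices that $(1+\xi)^\lambda\le1+\lambda\xi+2^\lambda\xi^2$. For $\lambda\le1$ this follows from concavity, and for $1\le\lambda\le2$ from concavity of $(1+\xi)^{\lambda-1}$. For $\lambda\ge2$, the Taylor remainder divided by $\xi^2$ is largest at $\xi=1$.

For $r>n/2$, the right side of Eq.~(\ref{elementary}) averages to at most $1+4\cdot2^\lambda/r\le1+8/n$. For $r\le n/2$, the left side equals 1. The variational inequality $\langle U\rangle_\omega\le{\cal D}[\omega\|\omega']+\ln\langle e^U\rangle_{\omega'}$, used as in information bounds on overfitting \cite{XR}, gives
\[
\langle\varphi(r_{t-1})\rangle-\langle\varphi(r_t)\rangle\le I[M_t,X_t|Y]+8/n .
\]

It remains to evaluate the end points. Put $E=\ln(N/n)$, and note that $\varphi$ is convex in $\ln r$. The rank $r_0$ is uniform, so $\langle\ln r_0\rangle\ge\ln N-1$. Also $r_n\le1/p(Y|M_n)$, so $\langle\ln r_n\rangle\le\ln N-\Irel$. Therefore
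\[
\langle\varphi(r_0)\rangle\ge\frac{E^2-2E}{2\ln2},\quad
\langle\varphi(r_n)\rangle\le\frac{E^2}{2\ln2}\Big(1-\frac{\Irel}{\ln N}\Big).
\]
Summing over strokes and using Eq.~(\ref{irrel}) proves Eq.~(\ref{thm3}).

\paragraph{Protocols that saturate the bounds.}
For a blank initial memory and deterministic updates, Eq.~(\ref{sigma}) reduces to
\begin{equation}
\Sigma=\sum_tH[M_{t-1}|M_t,X_t]+H[M_n|Y]. \label{det}
\end{equation}

For a random table, let the agent copy the first $n_0$ examples and ignore the rest. Then $\Sigma=n_0H[X_1|Y]\le n_0(L+1)\ln2$. The inputs are distinct except with probability at most $n_0^22^{-L}$. On distinct inputs, the rules form a random code for the binary symmetric channel. By the coding theorem \cite{gallager}, some $n_0=(1+o(1))d\ln2/c$ makes the average error vanish. By Markov's inequality, the error then vanishes for almost every table. This completes Theorem 1.

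For noiseless parities, we use Gaussian elimination on selected examples. Let $l=\lfloor\log_2(n/16d)\rfloor$. The memory holds a subspace of $\mathbb F_2^d$, of dimension $s$, together with the values of $f_Y$ on it. For $s<d-l$, let ${\cal A}_s$ be the set of inputs whose last $l$ bits vanish. For $d-l\le s<d$, let it be the set in which, of these last $l$ bits, only bit $s+1$ is nonzero. While $s<d$, the agent accepts an input if it lies in ${\cal A}_s$ and outside the subspace, and enlarges the subspace accordingly.

Given $M_t$ and $X_t$, an acceptance can have occurred only if $A_t\in{\cal A}_{s-1}$, where $s$ is the new dimension. This set is one of two that were fixed before the stroke, so the event has probability at most $2^{1-l}$. Uncertainty about acceptance thus contributes at most $n2^{1-l}\ln2\le64d\ln2$ to Eq.~(\ref{det}). After an acceptance with $s\le d-l$, the previous subspace is one of fewer than $2^s$ hyperplanes. For larger $s$ it is a known coordinate subspace. These terms add at most $\frac12(d-l)(d-l+1)\ln2$.

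Until $s=d$, each input is accepted with probability at least $2^{-l-1}$, and $n2^{-l-1}\ge8d$. By Chebyshev's inequality, the agent fails to finish with probability at most $1/d$. There are at most $2^{d^2}$ subspaces, so $H[M_n|Y]\le(d+1)\ln2$. Adding the three contributions gives Eq.~(\ref{upper}), and completes Theorem 3.

\paragraph{Engine efficiency.}
With Carnot efficiency $\eta_C=1-T/T'$, the heat bounds above limit the efficiency of a learning engine to
\begin{equation}
\eta\le\eta_C-\frac{T}{T'}\,\frac{\Sigma}{\Irel}.
\end{equation}
Net work requires $T'/T>1+\Sigma/\Irel$. An agent that sees $2d$ noiseless parity examples in a single stroke can solve for $Y$ and store only the solution. Its irrelevant information is exponentially small, and it can approach $\eta_C$.

If the examples arrive in sequence, Eq.~(\ref{parity}) requires $T'/T\ge(1-o(1))d/2$ of every classical or quantum agent that identifies the rule with vanishing error from subexponentially many of them. For classical agents under the conditions of Eq.~(\ref{generic}), the threshold is $(1+o(1))L\ln2/c$, the value for a memory that does not compress at all.

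\paragraph{Discussion.}
The Information Bottleneck prices the irrelevant information in the final memory. When data are seen once, an agent also pays for what it had to hold along the way, and on the tasks studied here this part dominates. The cost differs from memory size. The optimal parity agent has only $2^{d^2/4+O(d)}$ states, so with subexponentially many examples it dissipates twice the Landauer cost of its whole memory. Conversely, a second pass over the same examples would let an agent uncopy them, and dissipate almost nothing.

Several cases remain open. For quantum agents, a factor of two separates the bounds for noiseless random tables with long inputs, the bound for noisy labels contains $\ln(1+\kappa)$ in place of $c$, and the sharp dependence on exponentially large $n$ is not determined. Our assumptions also exclude agents that choose their inputs, alter the examples, or receive them in superposition.

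\end{document}
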